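\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\DeclareMathOperator{\III}{\boldsymbol{1}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{The price of nestedness in conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal predictor uses one conformity measure at all significance levels, and so its prediction sets are nested. We ask how much efficiency this costs. For every monotone criterion of efficiency and every family of coverage constraints, a single system of p-values is at level $e\epsilon$ as efficient as any set predictor valid at level $\epsilon$, simultaneously for all $\epsilon$. The constant $e$ is exact for label-conditional conformal prediction under the standard criterion, the probability of a multiple prediction. For submodular criteria, such as the size of the prediction set, the best constant lies between $1.237$ and $1.4$. In particular, every composite null hypothesis has a p-value that is most powerful against a given simple alternative at all levels, up to a factor of $1.4$ in the level. With three or more labels, expected size is essentially the only size-based criterion for which label-conditionally optimal conformity measures always exist.
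\end{abstract}

\section{Introduction}

Conformal predictors are valid whatever conformity measure they use, so the conformity measure should be chosen for efficiency. Vovk, Nouretdinov, Fedorova, Petej, and Gammerman \cite{source} found the best choice for ten criteria of efficiency when the data-generating distribution is known. In each case one conformity measure turned out to be best at all significance levels at once. This matters, since the output of a conformal predictor is a system of p-values, which different users threshold at different levels. For label-conditional prediction, \cite{source} obtains the same conclusion for the criteria that it calls probabilistic, such as the size of the prediction set. With more than two labels it leaves the other criteria unresolved, including the standard one, the percentage of multiple predictions.

The general question behind these results is whether one nested family of prediction sets can compete with all predictors designed for a single level. Let us call a system of p-values \emph{$c$-optimal} if, for every $\epsilon$, its prediction sets at level $c\epsilon$ are at least as efficient as those of any set predictor valid at level $\epsilon$. (Formal definitions are in Section~\ref{sec:setting}.) Our answers are as follows.
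\begin{itemize}
\item
For submodular criteria, $1.4$-optimal p-values always exist. Validity may be required conditionally on the label, on overlapping groups, or under an arbitrary set of distributions. The constant cannot be reduced to $1.237$.
\item
For arbitrary monotone criteria, $e$-optimal p-values always exist. The constant $e$ cannot be reduced, even for label-conditional prediction under the standard criterion.
\item
With three or more labels, the only size-based criteria that always admit a $1$-optimal label-conditional conformity measure are the probabilistic ones and one degenerate criterion. In particular, the label-conditionally M-, E-, and OM-optimal conformity measures defined in \cite{source} need not exist.
\end{itemize}
The first result contains a version of the Neyman--Pearson lemma for p-values under arbitrary composite null hypotheses (Corollary~\ref{cor:NP}).

Earlier results on simultaneous optimality concern a single coverage constraint or problems that split into such cases. Besides \cite{source}, they include Vovk's universal predictor for the standard criterion \cite{universal,book}, the nested optimal sets of Wang, Sun, and Dobriban \cite{socop} for combinations of that criterion with size, and the finite-sample optimality of conditional probability \cite{TBR}. With one constraint, nestedness for submodular criteria is an instance of Topkis's monotonicity theorem \cite{topkis}; see also the nested families of \cite{subgraphs} for a structured problem. Under several constraints, optimal sets have been described one level at a time \cite{sadinle,kiyani,yangjin,macro}. The paper \cite{ordinal} meets non-nested optimal sets in ordinal classification and takes their cumulative unions. In hypothesis testing it has been known since Stein \cite{stein} that most powerful tests of a composite null need not be nested. Such a test exists at each level \cite{koning}, and Zhang, Ramdas, and Wang \cite{ZRW} determine when non-trivial p-values exist and ask how to construct powerful or optimal ones. I know of no earlier constant-factor comparison between one p-value and the most powerful tests at all levels.

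Two tools come from the theory of algorithms. The upper bound $e$ adapts the randomised geometric bidding used in incremental optimisation \cite{bidding,incremental}. The bound $1.4$ uses random pivoting, in the manner of \cite{ACN,AM}, together with a separation argument and a bilinear inequality.

Sections~\ref{sec:submodular} and~\ref{sec:general} give the upper bounds. Section~\ref{sec:lc} states the negative results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:finite} treats an unknown data-generating distribution, and Section~\ref{sec:conclusion} lists open questions. As in \cite{universal}, conformity measures may use a random number attached to each object. The negative results hold both with and without this convention.

\section{Criteria of Efficiency and Idealised Setting}
\label{sec:setting}

The object space $\X$ is a measurable space, the label space $\Y$ is finite and non-empty, and examples $(x,y)\in\Z:=\X\times\Y$ are drawn from a distribution $Q$. Until Section~\ref{sec:finite} we regard $Q$ as known. A \emph{set predictor} $\Gamma$ is a Markov kernel from $\X$ to $2^{\Y}$; we write $\Gamma(x)$ for the random set that it outputs. A \emph{transducer} $p$ is a Markov kernel from $\X$ to $[0,1]^{\Y}$. It outputs random p-values $p(x,y)$ and determines the nested prediction sets
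\[
  \Gamma_p^{\epsilon}(x):=\{y\mid p(x,y)>\epsilon\},\qquad\epsilon\ge0,
\]
which are empty for $\epsilon\ge1$.

\subsection{Criteria of efficiency}

A \emph{criterion} is a bounded measurable function $\lambda:\Z\times2^{\Y}\to[0,\infty)$ that is monotone: $\lambda(z,S)\le\lambda(z,T)$ whenever $S\subseteq T$. The \emph{loss} of a set predictor is
\[
  L(\Gamma):=\Expect\lambda((x,y),\Gamma(x)),\qquad(x,y)\sim Q.
\]
The criterion is \emph{submodular} if always
\[
  \lambda(z,S\cup T)+\lambda(z,S\cap T)\le\lambda(z,S)+\lambda(z,T).
\]
The five level-dependent criteria of \cite{source} are:
\begin{itemize}
\item N, given by $|S|$, and OE, given by $|S\setminus\{y\}|$. These are the probabilistic ones, and they are submodular.
\item OM, given by $\III_{\{S\setminus\{y\}\ne\emptyset\}}$. It is also submodular.
\item M, given by $\III_{\{|S|>1\}}$, and E, given by $(|S|-1)^+$. They are not submodular.
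\end{itemize}
For M and E, \cite{source} breaks ties by counting empty predictions; we do not impose this secondary requirement. The other five criteria of \cite{source} are the integrals of these over $\epsilon$.

\subsection{Validity and optimality}

A \emph{validity class} is any non-empty set $\mathcal R$ of probability measures on $\Z$. Put
\[
  \err(\Gamma):=\sup_{R\in\mathcal R}\Prob_{(x,y)\sim R}\bigl(y\notin\Gamma(x)\bigr),
  \qquad
  L^*(\epsilon):=\inf\{L(\Gamma)\mid\err(\Gamma)\le\epsilon\}.
\]
Under random mixing of set predictors, $L$ is linear and $\err$ is convex. So $L^*$ is non-increasing and convex on $[0,\infty)$, and hence continuous on $(0,\infty)$.

A transducer $p$ is \emph{valid} if $\err(\Gamma_p^\epsilon)\le\epsilon$ for all $\epsilon>0$ (and therefore for $\epsilon=0$). It is \emph{$c$-optimal} if it is valid and
\[
  L(\Gamma_p^{c\epsilon})\le L^*(\epsilon)\qquad\text{for all }\epsilon>0.
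\]
By monotonicity, the inequality is automatic when $c\epsilon\ge1$.

The class $\mathcal R$ is \emph{Mondrian} if it consists of the conditional distributions of $Q$ given the categories of a finite measurable partition of $\Z$, each of positive probability. The main cases are \emph{unconditional} validity, $\mathcal R=\{Q\}$, and \emph{label-conditional} validity, where the categories are the labels. Overlapping groups and distribution shift give classes that are not Mondrian.

\subsection{Idealised conformal predictors}

Let $\mathcal R$ be Mondrian, and supply each object with an independent number $\theta$, uniform on $[0,1]$. An \emph{idealised conformity measure} is a measurable real function $A(x,\theta,y)$. If $(x,y)$ is in category $\kappa$ and $A(x,\theta,y)=a$, the conformal p-value is
\[
  p_A(x,y):=\Prob(A<a\mid\kappa)+\tau\Prob(A=a\mid\kappa).
\]
Here the probabilities refer to a fresh example from $Q$ with its own $\theta$, and $\tau$ is uniform on $[0,1]$. The transducer $p_A$ is valid.

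Conversely, any valid transducer $p$ can be realised as a measurable function $A(x,\theta,y)$. Validity gives $p_A(x,y)\le\Prob(A\le a\mid\kappa)\le a$, so $\Gamma_{p_A}^\epsilon\subseteq\Gamma_p^\epsilon$ for all $\epsilon$. Thus, \emph{for Mondrian classes a $c$-optimal transducer can always be taken to be conformal}. Similarly, if $\err(\Gamma)\le\epsilon$, the conformity measure $A:=\III_{\{y\in\Gamma(x)\}}$ has $\Gamma_{p_A}^\epsilon\subseteq\Gamma$. So $L^*(\epsilon)$ is also the infimum of the loss over conformity measures chosen for the one level $\epsilon$, and $1$-optimality is the optimality of \cite{source}, apart from $\theta$ and tie-breaking.

\section{Submodular Criteria of Efficiency}
\label{sec:submodular}

\begin{theorem}\label{thm:sub}
For every submodular criterion, every $Q$, and every validity class, there is a $1.4$-optimal transducer.
\end{theorem}

When $|\Y|=1$ and $\lambda=|S|$, a set predictor is a randomised test, which rejects by outputting $\emptyset$, and its loss is one minus its power. This case of the theorem reads as follows.

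\begin{corollary}\label{cor:NP}
Let $\mathcal R$ be any non-empty set of probability measures on a measurable space, and let $Q$ be a probability measure on the same space. There is a randomised p-value $p$ such that, for all $\epsilon>0$, we have $R(p\le\epsilon)\le\epsilon$ for all $R\in\mathcal R$, and $Q(p\le1.4\,\epsilon)$ is at least the power against $Q$ of every test of $\mathcal R$ at level $\epsilon$.
\end{corollary}

The corollary also covers regression with a label space of finite Lebesgue measure and with the measure of the prediction set as criterion. Take $\Z$ as the sample space, and as the alternative the product of the marginal $Q_\X$ and the uniform distribution.

In the proofs, a \emph{chain} $(\Delta_1,\ldots,\Delta_n)$ is a Markov kernel from $\X$ to decreasing $n$-tuples of subsets of $\Y$, and $c_0:=1.398$.

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $0<t_1<\cdots<t_n$, and let $\Gamma_i$ be set predictors with $\err(\Gamma_i)\le t_i$. We claim that for every $\delta>0$ there is a chain with
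\begin{equation}\label{eq:chain}
  \err(\Delta_i)\le c_0t_i+\delta,\qquad L(\Delta_i)\le L(\Gamma_i)+\delta,\qquad i=1,\ldots,n.
\end{equation}
Let $\mathcal C$ be the set of $(u,v)\in\mathbb R^{2n}$ such that some chain has $\err(\Delta_i)\le u_i$ and $L(\Delta_i)\le v_i$ for all $i$. It is convex, upward closed, and contained in the non-negative orthant. If the claim fails, the point $((c_0t_i),(L(\Gamma_i)))$ is outside the closure of $\mathcal C$. Then there are weights $\nu_i,\phi_i\ge0$ with
\[
  \inf_{(u,v)\in\mathcal C}\sum_i(\nu_iu_i+\phi_iv_i)>\sum_i\bigl(\nu_ic_0t_i+\phi_iL(\Gamma_i)\bigr).
\]
A small increase of all weights preserves this inequality, so we may take them positive. This contradicts Lemma~\ref{lem:weighted} below.

Now put $\rho:=\sqrt{1.4/c_0}>1$ and fix an integer $m\ge1$. Let $t_i:=\rho^{i-1}/m$, with $n$ so large that $t_n\ge1$. Choose $\Gamma_i$ with $\err(\Gamma_i)\le t_i$ and $L(\Gamma_i)\le L^*(t_i)+1/m$. Apply \eqref{eq:chain} with $\delta\le1/m$ so small that $\err(\Delta_i)\le\rho c_0t_i$ for all $i$, and set
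\[
  p_m(x,y):=\min\bigl(\{1\}\cup\{\rho c_0t_i\mid y\notin\Delta_i(x)\}\bigr).
\]
For $t<1$, the predictor $\Gamma_{p_m}^t$ is $\Delta_i$ for the largest $i$ with $\rho c_0t_i\le t$, or $\Y$ if there is no such $i$. Hence $p_m$ is valid. For $\epsilon\in[1/m,1]$ choose $i$ with $\epsilon\le t_i\le\rho\epsilon$. Then $\rho c_0t_i\le1.4\,\epsilon$, and so
\[
  L(\Gamma_{p_m}^{1.4\epsilon})\le L(\Delta_i)\le L^*(\epsilon)+2/m.
\]
It remains to apply Lemma~\ref{lem:compact} below.
\end{proof}

We now prove the lemmas. The first one sorts an arbitrary list of set predictors into a chain without increasing their weighted loss.

\begin{lemma}\label{lem:sort}
Let the criterion be submodular, let $G_1,\ldots,G_m$ be set predictors, and let $\Phi_1,\ldots,\Phi_m>0$. There is a chain with $\sum_k\Phi_kL(\Delta_k)\le\sum_k\Phi_kL(G_k)$ and
\[
  \err(\Delta_k)\le\sum_{j\le k}\frac{\Phi_j}{\Phi_j+\cdots+\Phi_k}\err(G_j),\qquad k=1,\ldots,m.
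\]
\end{lemma}

\begin{proof}
Given $x$, draw the sets $S_j:=G_j(x)$. Choose a pivot $j$ with probability proportional to $\Phi_j$. Replace $S_i$ by $S_i\cup S_j$ for $i<j$ and by $S_i\cap S_j$ for $i>j$. Then process the two sublists $i<j$ and $i>j$ recursively. All pivots are chosen independently of the example and of the sets. The sets in the left sublist remain supersets of $S_j$, and those in the right sublist remain subsets of $S_j$. By induction, the output is a chain.

Fix the example and omit it from $\lambda$. The expected change of $\sum_i\Phi_i\lambda(S_i)$ at the first step is
\[
  \frac{1}{\sum_i\Phi_i}\sum_{i<j}\Phi_i\Phi_j
  \bigl(\lambda(S_i\cup S_j)-\lambda(S_i)+\lambda(S_i\cap S_j)-\lambda(S_j)\bigr)\le0.
\]
Induction gives the bound on the loss.

Let $J_k$ be the set of $j\le k$ such that $j$ is the first of $j,\ldots,k$ to become a pivot. We claim that $\Delta_k(x)\supseteq\bigcap_{j\in J_k}S_j$, where the $S_j$ are the original sets. If the first pivot is $k$, then $J_k=\{k\}$ and $\Delta_k(x)=S_k$. If it exceeds $k$, the first step only enlarges the sets in the sublist containing $k$, and induction applies. If it is $j<k$, then $J_k$ consists of $j$ and the corresponding set for the right sublist. The members of that sublist are the sets $S_i\cap S_j$, and induction applies again.

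The indices $j,\ldots,k$ stay in one sublist until one of them becomes a pivot. Therefore, as for weighted random search trees \cite{treaps}, $\Prob(j\in J_k)=\Phi_j/(\Phi_j+\cdots+\Phi_k)$. The union bound under each $R\in\mathcal R$ completes the proof.
\end{proof}

Sorting is expensive when many predictors have similar levels. The next lemma first merges such predictors, using a scale that takes both the levels and the weights into account.

\begin{lemma}\label{lem:weighted}
Let the criterion be submodular, let $0<t_1<\cdots<t_n$, let $\err(\Gamma_i)\le t_i$, and let $\nu_i,\phi_i>0$. There is a chain with
\[
  \sum_i\phi_iL(\Delta_i)\le\sum_i\phi_iL(\Gamma_i),
  \qquad
  \sum_i\nu_i\err(\Delta_i)\le c_0\sum_i\nu_it_i.
\]
\end{lemma}

\begin{proof}
Put $\mu_i:=\nu_i/\phi_i$ and use induction on $n$. Suppose that $\mu_i\le\mu_{i+1}$ for some $i$. Replace $\Gamma_i,\Gamma_{i+1}$ by their mixture with probabilities proportional to $\phi_i,\phi_{i+1}$. Give it the weights $\phi_i+\phi_{i+1}$ and $\nu_i+\nu_{i+1}$ and the level
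\[
  \frac{\phi_it_i+\phi_{i+1}t_{i+1}}{\phi_i+\phi_{i+1}}
  \le
  \frac{\nu_it_i+\nu_{i+1}t_{i+1}}{\nu_i+\nu_{i+1}}.
\]
Neither right-hand side in the lemma increases. So we can take a chain for the shorter list and use its merged member twice.

We may therefore assume $\mu_1>\cdots>\mu_n$. Write
\[
  t_i=a_ie^{\sigma_i},\qquad\mu_i=a_ie^{-\sigma_i},\qquad a_i>0.
\]
Then $\sigma_1<\cdots<\sigma_n$ and $\phi_ia_i^2=\nu_it_i$. Let $h:=1.28$ and $\xi\in[0,1)$. Put the index $i$ into block $j\in\mathbb Z$ if
\[
  \sigma_i=h(j+\xi)+s_i\quad\text{with}\quad s_i\in[-h/2,h/2).
\]
The non-empty blocks are consecutive intervals of indices. For such a block $j$, let $\Phi_j$, $N_j$, and $T_j$ be the sums of $\phi_i$, $\nu_i$, and $\phi_it_i$ over it, and let $\langle\cdot\rangle_j$ denote the $\phi$-weighted average over it. Thus
\[
  T_j=\Phi_je^{h(j+\xi)}\langle ae^{s}\rangle_j,
  \qquad
  N_j=\Phi_je^{-h(j+\xi)}\langle ae^{-s}\rangle_j.
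\]
Let $G_j$ be the $\phi$-weighted mixture of the $\Gamma_i$ in block $j$, so that $\err(G_j)\le T_j/\Phi_j$. Apply Lemma~\ref{lem:sort} to the $G_j$, and let $\Delta_i$ be the member of the resulting chain that corresponds to the block of $i$. The required bound on the loss holds, and
\begin{equation}\label{eq:bilinear}
  \sum_i\nu_i\err(\Delta_i)\le\sum_k\frac{N_kT_k}{\Phi_k}+\sum_{j<k}\frac{N_kT_j}{\Phi_j+\Phi_k}.
\end{equation}
By the inequality between the geometric and arithmetic means and by Jensen's inequality,
\[
  \frac{N_kT_k}{\Phi_k}
  =\Phi_k\langle ae^{s}\rangle_k\langle ae^{-s}\rangle_k
  \le\Phi_k\langle a\cosh s\rangle_k^2
  \le\Phi_k\langle a^2\cosh^2s\rangle_k,
\]
and, for $j<k$,
\begin{align*}
  \frac{N_kT_j}{\Phi_j+\Phi_k}
  &\le\frac{e^{-h(k-j)}}{2}\sqrt{\Phi_j\Phi_k}\,\langle ae^{s}\rangle_j\langle ae^{-s}\rangle_k\\
  &\le\frac{e^{-h(k-j)}}{4}\bigl(\Phi_j\langle a^2e^{2s}\rangle_j+\Phi_k\langle a^2e^{-2s}\rangle_k\bigr).
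\end{align*}
Summing the geometric series, we bound the right-hand side of \eqref{eq:bilinear} by
\[
  \sum_i\nu_it_i\left(\cosh^2s_i+\frac{\cosh2s_i}{2(e^h-1)}\right).
\]
If $\xi$ is uniform, each $s_i$ is uniform on $[-h/2,h/2)$, and $\cosh2s_i$ has mean $(\sinh h)/h$. So each bracket has mean
\[
  \frac12+\frac{\sinh h}{2h}\left(1+\frac1{e^h-1}\right)
  =\frac12+\frac{e^h+1}{4h}=1.3977\ldots<c_0.
\]
Hence some value of $\xi$ gives the required chain.
\end{proof}

The last lemma holds for all criteria. It uses the familiar device of almost surely convergent convex combinations (applied to e-values in \cite{numeraire}), and so needs no measure dominating $\mathcal R$.

\begin{lemma}\label{lem:compact}
For any valid transducers $p_1,p_2,\ldots$ there is a valid transducer $p$ with $L(\Gamma_p^t)\le\limsup_mL(\Gamma_{p_m}^t)$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $g_1,g_2,\ldots$ be dense in the unit ball of $C([0,1]^{\Y})$. The functions $(x,k)\mapsto\Expect g_k(p_m(x,\cdot))$ form a bounded sequence in $L^2(Q_\X\times\sum_k2^{-k}\delta_k)$. By weak compactness, Mazur's lemma, and passage to a subsequence, there are finite mixtures $\tilde p_m$ of $p_m,p_{m+1},\ldots$ for which the corresponding functions converge almost everywhere. So the law of $\tilde p_m(x,\cdot)$ converges weakly for all $x$ in a measurable set of $Q_\X$-measure one. Let $p(x,\cdot)$ have the limiting law on this set, and let $p(x,\cdot):=1$ elsewhere.

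Each $\tilde p_m$ is valid. For $R\in\mathcal R$ and $t<t'<1$, the portmanteau theorem and Fatou's lemma give
\[
  \Prob_R(p(x,y)\le t)\le\Prob_R(p(x,y)<t')\le\liminf_m\Prob_R(\tilde p_m(x,y)<t')\le t'.
\]
Hence $p$ is valid. Since $\lambda$ is monotone, the function $u\mapsto\lambda(z,\{y\mid u_y>t\})$ is lower semicontinuous on $[0,1]^\Y$. The same two theorems now give $L(\Gamma_p^t)\le\liminf_mL(\Gamma_{\tilde p_m}^t)\le\limsup_mL(\Gamma_{p_m}^t)$.
\end{proof}

\section{Criteria of Efficiency that are not Submodular}
\label{sec:general}

Without submodularity the unions in Lemma~\ref{lem:sort} can be harmful: under the M criterion, the union of two different singletons is as bad as $\Y$. Intersections alone still give a constant.

\begin{theorem}\label{thm:e}
For every criterion, every $Q$, and every validity class, there is an $e$-optimal transducer.
\end{theorem}

\begin{proof}
Fix $m\ge1$. For $b>0$ let $b^-:=\lfloor mb\rfloor/m$. Choose a set predictor $\Gamma_b$, depending only on $b^-$, with $\err(\Gamma_b)\le b^-$ and $L(\Gamma_b)\le L^*(b^-)+1/m$. Run these countably many predictors on $x$. Independently, draw $\xi$ uniformly from $[0,1]$, put $b_j:=e^{j+\xi}$ for $j\in\mathbb Z$, and let
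\[
  p_m(x,y):=\inf\bigl(\{1\}\cup\{b_j\mid y\notin\Gamma_{b_j}(x)\}\bigr).
\]
For $0<t<1$ we have $\Gamma_{p_m}^t=\bigcap_{j:b_j\le t}\Gamma_{b_j}$. Therefore
\[
  \err(\Gamma_{p_m}^t)\le\Expect\sum_{j:b_j\le t}b_j=\int_{-\infty}^{\ln t}e^u\,\mathrm du=t,
\]
and $p_m$ is valid. The largest $b_j\le t$ exceeds $t/e$, so $L(\Gamma_{p_m}^t)\le L^*((t/e)^-)+1/m$. This bound tends to $L^*(t/e)$ as $m\to\infty$, and Lemma~\ref{lem:compact} applies.
\end{proof}

\begin{remark}
If $p$ is $c$-optimal with $c\ge1$, then $\int_0^1L(\Gamma_p^\epsilon)\,\mathrm d\epsilon\le c\int_0^1L^*(\epsilon)\,\mathrm d\epsilon$. So Theorems~\ref{thm:sub} and~\ref{thm:e} also bound the five level-free criteria of \cite{source}.
\end{remark}

\section{Efficiency of Label-conditional Conformal Predictors}
\label{sec:lc}

From now on validity is label-conditional unless stated otherwise. The first theorem shows that $e$ cannot be lowered for the standard criterion, even if we accept an arbitrary constant multiple of the optimal loss.

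\begin{theorem}\label{thm:sharp}
Let $1\le c<e$ and $C\ge1$, and let the criterion be M or E. There are finite $\X$ and $\Y$, a distribution $Q$, a finite set $D\subseteq(0,1/c)$, and $\delta>0$ such that every valid transducer $p$ satisfies
\[
  L(\Gamma_p^{c\epsilon})\ge CL^*(\epsilon)+\delta\qquad\text{for some }\epsilon\in D.
\]
Each object has at most two labels of positive probability.
\end{theorem}

\begin{theorem}\label{thm:lower}
The constant $1.4$ cannot be replaced by $1.237$, either in Corollary~\ref{cor:NP} or in Theorem~\ref{thm:sub} for label-conditional validity and the OM criterion. This is so even for finite spaces.
\end{theorem}

Table~\ref{tab:results} collects the resulting constants.

\begin{table}[tb]
\caption{The best constant $c$ for which $c$-optimal label-conditional conformity measures exist for all object spaces, label spaces, and distributions}
\label{tab:results}
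\begin{center}
\begin{tabular}{c|c|c}
\hline
\textbf{criterion} & \textbf{constant} & \textbf{reference}\\
\hline\hline
N, OE & $1$ & \cite{source}, Theorem 5\\
OM & between $1.237$ and $1.4$ & Theorems~\ref{thm:sub} and~\ref{thm:lower}\\
M, E & $e$ & Theorems~\ref{thm:e} and~\ref{thm:sharp}\\
\hline
\end{tabular}
\end{center}
\end{table}

These lower bounds use many labels. Exact optimality, however, fails already with three labels, and for almost every criterion based on size.

\begin{theorem}\label{thm:only}
Let $K:=|\Y|\ge3$, and let $f$ and $g$ be non-negative and non-decreasing.
\begin{itemize}
\item[(a)] The criterion $f(|S|)$ admits a $1$-optimal transducer for every finite $\X$ and every $Q$ if and only if $f$ is affine on $\{0,\ldots,K\}$ or constant on $\{1,\ldots,K\}$.
\item[(b)] The criterion $g(|S\setminus\{y\}|)$ does so if and only if $g$ is affine on $\{0,\ldots,K-1\}$.
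\end{itemize}
\end{theorem}

The second alternative in (a) is degenerate: it counts only empty predictions, and a constant conformity measure is optimal for it. The affine cases are N and OE. Theorem~\ref{thm:only} thus adds to the case made in \cite{source} for probabilistic criteria: under the other non-degenerate criteria of these two forms there may be no best label-conditional conformal predictor to look for. In particular, the nestedness theorem of \cite{socop} has no label-conditional analogue.

\section{Proofs of Theorems~\ref{thm:sharp}--\ref{thm:only}}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Think of the labels as machines, and of an object with two possible labels as a job that one of two machines must process (by excluding its label). The averaging argument below resembles the lower bound $e$ for hierarchical servers \cite{servers}, where a job may use every machine above some rank. Here each job has only two machines.

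Fix $V\in(c,e)$. As $r\downarrow1$, the sum $(r-1)\sum_{d\ge0}(V-r^d)^+$ tends to $\int_0^{\ln V}(V-e^u)\,\mathrm du=V\ln V-V+1<1$. So we can choose $r>1$, and then an integer $K$ and $\gamma\in(0,1)$, with
\begin{equation}\label{eq:parameters}
  (r-1)\sum_{d\ge0}(V-r^d)^+\le1,
  \qquad
  (1-\gamma)V\Bigl(K-\frac r{r-1}\Bigr)>cK.
\end{equation}
Let $\Y:=\{1,\ldots,K\}$, $t_i:=r^{i-K}/6$, $D:=\{t_1,\ldots,t_K\}$, and $v_{ij}:=V(r-1)r^{i-j}$ for $i<j$. There is an object $x_{ij}$ for each pair $i<j$ and an object $x_y$ for each label. Given the label $y$, the object is $x_{ij}$ with probability $v_{ij}t_y$ if $y\in\{i,j\}$, and it is $x_y$ with the remaining probability. This is possible because the former probabilities sum to at most $2Vt_y<1$. Finally, let $Q_\Y(y)$ be proportional to $\omega^y$, for a small $\omega>0$ to be chosen.

\emph{Predictors for one level.}
Put $\rho_d:=r^d(1-r^d/V)^+$, so that $0\le\rho_d\le V/4<1$. Fix $k$. Consider the predictor that outputs $\{y\}$ on $x_y$, and on $x_{ij}$ outputs:
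\begin{itemize}
\item $\{j\}$, if $j\le k$;
\item $\{i\}$ with probability $\rho_{k-i}$ and $\{j\}$ otherwise, if $i\le k<j$;
\item $\{i,j\}$, if $k<i$.
\end{itemize}
Given a label $i\le k$, and with $d:=k-i$, its error probability is at most
\[
  t_i\bigl(V(1-r^{-d})+(1-\rho_d)Vr^{-d}\bigr)=t_i\min(V,r^d)\le t_k.
\]
Given a label $j>k$, its error probability is
\[
  t_j\sum_{i\le k}v_{ij}\rho_{k-i}\le t_k(r-1)\sum_{d\ge0}(V-r^d)^+\le t_k.
\]
Its prediction sets have at most two elements, and they have two only when the true label exceeds $k$. Hence, under both criteria,
\begin{equation}\label{eq:one-level}
  L^*(t_k)\le Q_\Y(k)\,\frac{\omega}{1-\omega}.
\end{equation}

\emph{Transducers.}
Let $p$ be valid, and put
\[
  \pi_{ij}:=\Prob(p(x_{ij},i)\le ct_i),\qquad\pi'_{ij}:=\Prob(p(x_{ij},j)\le ct_j).
\]
Validity for the label $y$ at level $ct_y$ gives $\sum_{j>y}v_{yj}\pi_{yj}+\sum_{i<y}v_{iy}\pi'_{iy}\le c$. Also $\sum_{i<j}v_{ij}=V\sum_i(1-r^{i-K})\ge V(K-r/(r-1))$. Summing over $y$ and using \eqref{eq:parameters}, we get
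\[
  \sum_{i<j}v_{ij}(\pi_{ij}+\pi'_{ij})\le cK<(1-\gamma)\sum_{i<j}v_{ij}.
\]
So $\pi_{ij}+\pi'_{ij}<1-\gamma$ for some $i<j$. Since $t_i<t_j$, the set $\Gamma_p^{ct_i}(x_{ij})$ contains both $i$ and $j$ with probability at least $\gamma$. Thus $L(\Gamma_p^{ct_i})\ge Q_\Y(i)\gamma v_{ij}t_i$. Choose $\omega$ so that $C\omega/(1-\omega)<\gamma\min_{i<j}v_{ij}t_i$. Comparison with \eqref{eq:one-level} proves the theorem, with $\delta$ independent of $p$.
\qed

\begin{remark}
The predictors for one level can be made deterministic by splitting each object into finitely many parts, according to the position of $\theta$ among the numbers $\rho_d$. The competing predictors in the next two proofs are already deterministic. So the counterexamples also apply in the exact setting of \cite{source}, where conformity measures are not randomised.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

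Let $c:=1.237$, $r:=2.8$, and $w_d:=r^{-d}/(d+1)$. Then
\[
  \bar w:=\sum_{d\ge0}w_d=r\ln\frac r{r-1}=1.2371\ldots>c.
\]
We will use
\begin{equation}\label{eq:growth}
  d\bar w+\frac r{r-1}\le r^d,\qquad d=1,2,\ldots.
\end{equation}
For $d=1$ this reads $2.792\ldots\le2.8$, and the other cases follow from $r^{d+1}-r^d>\bar w$.

The sample space consists of the pairs $(j,m)$ with $1\le j\le m\le n$ and one extra point. Put $W:=\sum_{j\le m}w_{m-j}$. Since $W/n\to\bar w$, we can fix $n$ with $W>cn$. Let
\[
  \psi_i(j,m):=\III_{\{i<j\}}+(m-j+1)\III_{\{i=m\}},\qquad t_i:=\eta r^i.
\]
The alternative $P_0$ and the null distributions $P_1,\ldots,P_n$ are
\[
  P_0(j,m):=w_{m-j}/W,\qquad P_i(j,m):=t_i\psi_i(j,m)w_{m-j},
\]
with the remaining mass of $P_i$ on the extra point. Here $\eta>0$ is so small that these are probability measures and $ct_n<1$.

Let $B_s:=\{(j,m)\mid j=s\text{ or }m<s\}$ for $s=1,\ldots,n$. If $i\ge s$, the only point of $B_s$ charged by $P_i$ is $(s,i)$, so $P_i(B_s)=t_ir^{s-i}=t_s$. If $i<s$, the two terms of $\psi_i$ give
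\[
  P_i(B_s)\le t_i\Bigl((s-i)\bar w+\frac r{r-1}\Bigr)\le t_s
\]
by \eqref{eq:growth}. So $B_s$ is a critical region of level $t_s$. The point $(j,m)$ belongs to exactly $n-m+1$ of these regions.

Let $p$ be a valid randomised p-value and $I:=\{i\mid p\le ct_i\}$. This set has the form $\{a,\ldots,n\}$ with $1\le a\le n+1$. At the point $(j,m)$,
\[
  |I|\le n-m+\sum_{i\in I}\psi_i(j,m).
\]
Indeed, this is clear if $a>m$, and otherwise the sum is $(j-a)^++m-j+1\ge m-a+1$. Validity under $P_i$ gives $\Expect_{P_0}(\psi_i\III_{\{i\in I\}})\le c/W$. Taking expectations under $P_0$, we obtain
\[
  \sum_iP_0(p\le ct_i)\le\sum_iP_0(B_i)-1+cn/W.
\]
So $P_0(p\le ct_s)\le P_0(B_s)-\delta$ for some $s$, where $\delta:=(1-cn/W)/n>0$. This proves the statement about Corollary~\ref{cor:NP}.

For the OM criterion, let $\Y:=\{0,\ldots,n\}$, let the object have distribution $P_y$ given the label $y$, and let the non-zero labels have total probability $\delta/3$. The predictor that outputs $\{0\}$ on $B_s$ and $\Y$ elsewhere shows that $L^*(t_s)\le1-P_0(B_s)+\delta/3$. If $p$ is a valid transducer, $\max_{y\ne0}p(x,y)$ is a valid p-value for $P_1,\ldots,P_n$. Therefore $L(\Gamma_p^{ct_s})\ge1-P_0(B_s)+\delta-\delta/3>L^*(t_s)$ for some $s$.
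\qed

\subsection{Proof of Theorem~\ref{thm:only}}

In the affine cases the problem splits into one Neyman--Pearson problem for each label, and the conformity measure $Q(y\mid x)$ is $1$-optimal (\cite{source}, Theorem~5). If $f$ is constant on $\{1,\ldots,K\}$, the task is to maximise the probability of an empty prediction. This probability is at most $\epsilon$, and the transducer $p(x,y):=\tau$ attains the bound.

For the converse, identify an object with the conditional distribution $q$ of its label. Given \emph{prices} $\mu\in(0,\infty)^\Y$, call a set $S$ \emph{$\mu$-best} for $q$ if it minimises
\begin{equation}\label{eq:Lagrangian}
  \sum_yq_y\lambda(y,S)+\sum_{y\notin S}\mu_yq_y.
\end{equation}
Say that $q$ \emph{keeps} $y$ at $\mu$ if every $\mu$-best set contains $y$, and \emph{drops} $y$ if none does. We will use two price vectors $\mu$ and $\mu'$, and only objects that, at each of them, keep or drop every label in their support. Let $u(q)$ be the vector whose $y$th entry is $q_y$ if $q$ drops $y$ at $\mu$, and $0$ otherwise. Define $u'(q)$ in the same way for $\mu'$.

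\begin{lemma}\label{lem:prices}
Suppose that:
\begin{itemize}
\item[(i)] every point mass keeps its label at both $\mu$ and $\mu'$;
\item[(ii)] for every $y$, some object has $u=u'$ equal to a positive multiple of the $y$th unit vector;
\item[(iii)] some finite non-negative combination of the vectors $u'(q)-u(q)$ has all entries positive;
\item[(iv)] some object drops a label at $\mu$ and keeps it at $\mu'$.
\end{itemize}
Then for some finite $\X$ and some $Q$ there is no $1$-optimal transducer.
\end{lemma}

\begin{proof}
Give the objects in (iii) their weights, and add the object in (iv) with a small positive weight. The weighted sums $U$ and $U'$ of the vectors $u$ and $u'$ then satisfy $U'_y>U_y$ for all $y$. Choose $\rho>1$ with $U'_y>\rho U_y$ for all $y$. Use the objects in (ii) to add $(U'_y-\rho U_y)/(\rho-1)$ to both $U_y$ and $U'_y$. Now $U'=\rho U$ and all $U_y$ are positive. For a small $\epsilon>0$, add point masses so that the total weight of each label $y$ becomes $U_y/\epsilon$. Normalising the weights gives $Q$.

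A predictor that outputs $\mu$-best sets has error probability exactly $\epsilon$ given each label. Any predictor $\Gamma$ with $\err(\Gamma)\le\epsilon$ and $L(\Gamma)\le L^*(\epsilon)$ therefore has no larger expected value of \eqref{eq:Lagrangian}, and so outputs $\mu$-best sets almost surely. The same is true of $\mu'$ at level $\rho\epsilon$. On the object in (iv), a $1$-optimal transducer would thus violate $\Gamma_p^{\rho\epsilon}\subseteq\Gamma_p^\epsilon$.
\end{proof}

Let $\Y=\{1,\ldots,K\}$. In part (b), put $f(j):=g(j-1)$ for $j\ge1$. Let $d_j:=f(j+1)-f(j)$. If the condition in the theorem fails, we are in one of two cases:
\begin{itemize}
\item[A.] $d_k\ne d_{k+1}$ for some $k$ with $1\le k\le K-2$.
\item[B.] The criterion is that of part (a), and $d_0\ne d_1=\cdots=d_{K-1}>0$. Here we set $k:=0$.
\end{itemize}
Choose $l\ge1$ with $d_l>0$, taking $l=1$ in case~B. For a small $\eta>0$, define numbers $h,h_1,h_2$ and factors $\beta_y$ as follows.
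\begin{itemize}
\item
If $d_k<d_{k+1}$, let $h:=(d_k+3d_{k+1})/4$, $h_1:=(1+\eta/2)h$, and $h_2:=h$. Let $\beta_1:=1-2\eta$, and $\beta_y:=1-\eta$ for $y>1$.
\item
If $d_k>d_{k+1}$, let $h:=(d_k+d_{k+1})/2$ and $h_1:=h_2:=(1+\eta/2)h$. Let $\beta_1:=1+\eta$, and $\beta_y:=1-3\eta$ for $y>1$.
\end{itemize}
Take $\eta$ so small that $h_1,h_2,\beta_1h_1,\beta_2h_2$ lie strictly between $d_k$ and $d_{k+1}$. In case~B we have $2h>\max(d_0,d_1)$, and we also require $(1-3\eta)2h>\max(d_0,d_1)$.

Consider minimising
\begin{equation}\label{eq:pair}
  f(k+|J|)+\sum_{y\in\{1,2\}\setminus J}h_y
\end{equation}
over $J\subseteq\{1,2\}$, first as written and then with $\beta_yh_y$ in place of $h_y$. If $d_k<d_{k+1}$, the unique minimisers are $\{1\}$ and then $\{2\}$, because $h_1>h_2$ and $\beta_1h_1<\beta_2h_2$. If $d_k>d_{k+1}$, they are $\{1,2\}$ and then $\emptyset$, because $h_1+h_2>d_k+d_{k+1}>\beta_1h_1+\beta_2h_2$.

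Set all prices $\mu_y$ to a large number $\Lambda$, except that in case~B we set $\mu_1:=\mu_2:=h_1+h_2$. Let $\mu'_y:=\beta_y\mu_y$. All prices exceed every increment of the loss caused by adding a label, which gives (i). We use two further kinds of objects.
\begin{itemize}
\item
The \emph{pair object} has $q_y=h_y/\mu_y$ for $y=1,2$. Its remaining mass, which is zero in case~B, is spread evenly over $k$ other labels.
\item
The object $q^{y,v}$, for $0<v<d_l/(1-3\eta)$, gives the label $y$ probability $v/\mu_y<1$. Its remaining mass is spread evenly over $l$ other labels. In case~B, this other label is $3$ if $y\le2$ and $1$ otherwise.
\end{itemize}
Call the labels that share the remaining mass \emph{heavy}. For large $\Lambda$, heavy labels are kept at both prices, since the penalty for omitting one exceeds every increment of the loss. Removing labels of probability zero from a best set leaves a best set, so such labels can be ignored. A set $S$ containing the heavy labels has expected loss $f(|S|)$ in part (a) and $f(|S|)+O(1/\Lambda)$ in part (b).

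Thus, for large $\Lambda$, the pair object behaves as in \eqref{eq:pair}. For each of the finitely many $v$ used below, $q^{y,v}$ keeps $y$ at $\mu$ if $v>d_l$ and drops it if $v<d_l$; at $\mu'$ the same holds with $\beta_yv$ in place of $v$.

Taking $v=d_l/2$ gives (ii). Next take $v$ strictly between $d_l$ and $d_l/\beta_y$. If $\beta_y<1$, then $q^{y,v}$ keeps $y$ at $\mu$ and drops it at $\mu'$; if $\beta_y>1$, it does the opposite. When $d_k<d_{k+1}$, these objects give (iii) and the pair object gives (iv). When $d_k>d_{k+1}$, those with $y>1$ together with the pair object give (iii), and the one with $y=1$ gives (iv). Lemma~\ref{lem:prices} completes the proof.
\qed

\section{Non-idealised Conformal Predictors}
\label{sec:finite}

Now let $Q$ be unknown, and let the training examples $z_1,\ldots,z_l$ and the test example $(x,y)$ be drawn independently from it. We assume that $\X$ is standard Borel and that the criterion $\lambda(y,S)$ does not depend on the object. A method of computing p-values from the training examples and the test object is \emph{$c$-universal} if, for every $Q$ giving positive probability to all labels, it is label-conditionally valid for every $l$ and
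\[
  \limsup_{l\to\infty}\Expect\lambda\bigl(y,\Gamma^{c\epsilon}(z_1,\ldots,z_l,x)\bigr)\le L^*(\epsilon)
  \qquad\text{for all }\epsilon>0.
\]
For $c=1$ this is a label-conditional batch version of the universality established in \cite{universal} for the unconditional M criterion.

\begin{theorem}\label{thm:universal}
For every criterion there is an $e$-universal inductive label-conditional conformal predictor. For every submodular criterion there is a $1.4$-universal one. For the M and E criteria and $1\le c<e$, there are finite $\X$ and $\Y$ for which no method, conformal or not, is $c$-universal.
\end{theorem}

\begin{proof}
Let $c$ be $e$ or $1.4$, as appropriate. Take successively finer finite partitions $\Pi_l$ of $\X$ that generate its $\sigma$-algebra and have $o(l)$ cells. Let $Q_l$ be the image of $Q$ on $\Pi_l\times\Y$, and let $\hat Q_l$ be the empirical distribution on this set of the first $\lfloor l/2\rfloor$ examples. The expected total variation distance between $\hat Q_l$ and $Q_l$ is $O(\sqrt{|\Pi_l|/l})=o(1)$.

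Take a $c$-optimal transducer for $\hat Q_l$ and realise it as a function $A(x,\theta,y)$ that depends on $x$ through its cell. (If some label has not been observed, let $A:=1$. There are finitely many possible $\hat Q_l$, so the choice is measurable.) Give every remaining example its own $\theta_i$ and the score $\alpha_i:=A(x_i,\theta_i,y_i)$. Let $I_y$ index those of them that have label $y$. For a test object with $\alpha:=A(x,\theta,y)$, output
\[
  p^y:=\frac{|\{i\in I_y\mid\alpha_i<\alpha\}|+\tau\bigl(|\{i\in I_y\mid\alpha_i=\alpha\}|+1\bigr)}{|I_y|+1}.
\]
By exchangeability, the p-value of the true label is uniform given that label.

The transducer $A$ is valid under $\hat Q_l$. Hence the total variation bound and the Dvoretzky--Kiefer--Wolfowitz inequality give $p^y\le A(x,\theta,y)+\delta_l$ for all $x,\theta,y$, where $\delta_l\to0$ in probability. Fix $0<\epsilon''<\epsilon'<\epsilon$. With probability tending to one, the prediction set at level $c\epsilon$ is contained in $\{y\mid A(x,\theta,y)>c\epsilon'\}$. The loss of the latter under $Q$ is at most $\hat L_l^*(\epsilon')+o_P(1)$, where $\hat L_l^*$ is $L^*$ computed for $\hat Q_l$.

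Let $\Gamma$ be any set predictor with $\err(\Gamma)\le\epsilon''$ under $Q$, and average its kernel over each cell of $\Pi_l$ with respect to $Q_\X$. By martingale convergence, the averaged kernels converge to $\Gamma$ in $L^1(Q_\X)$. Under $\hat Q_l$ they therefore have label-conditional error probabilities at most $\epsilon''+o_P(1)$ and loss $L(\Gamma)+o_P(1)$. So $\hat L_l^*(\epsilon')\le L(\Gamma)+o_P(1)$. As $\lambda$ is bounded, the upper limit of the expected loss is at most $L^*(\epsilon'')$. Letting $\epsilon''\uparrow\epsilon$ proves the first two statements.

For the last statement, take $Q$ from Theorem~\ref{thm:sharp} with $C=1$. For each $l$, a valid method is a valid transducer if the training examples are regarded as part of its internal randomisation. Since $D$ is finite, there is an $\epsilon\in D$ for which the expected loss at level $c\epsilon$ is at least $L^*(\epsilon)+\delta$ for infinitely many $l$.
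\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Using one conformity measure at all significance levels never costs more than a factor of $e$ in the level. In the worst case it costs exactly this much for the standard label-conditional criterion, and much less for submodular criteria. The following questions are not settled here.
\begin{itemize}
\item
The exact constant in Theorem~\ref{thm:sub} and Corollary~\ref{cor:NP}. We have only located it between $1.237$ and $1.4$.
\item
The constants for a fixed number of labels, such as three, and the exact constants for the level-free criteria.
\item
Efficient constructions. The weights in the proof of Theorem~\ref{thm:sub} come from a separation argument, and Theorem~\ref{thm:universal} gives no rate of convergence.
\item
Upper bounds for conformity measures that are not randomised. On finite object spaces these lead to the combinatorial problems raised in \cite{source}.
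\end{itemize}

\end{document}
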